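# The Greedy Bound for ESP-Design from a Single Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We return to the main guarantee of Mariet and Sra for optimal experimental design with elementary symmetric polynomials, which bounds the loss incurred by removing experiments greedily. We prove it, with the same constant and for every order of the polynomial, by differentiating one characteristic polynomial and comparing two of its coefficients. The proof uses no volume sampling, Cauchy–Binet formula or rank-one update. As byproducts, we recover their volume sampling inequality, with its exact equality case, and their guarantee for the greedy method started from the convex relaxation.

## 1 Introduction

In optimal experimental design, a parameter $\theta\in\mathbb R^m$ must be estimated from a limited number of measurements. Each of $n$ candidate experiments returns $x_i^\top\theta$ plus independent standard Gaussian noise. If we run those in a set $S$, the least squares estimate has covariance $(\sum_{i\in S}x_ix_i^\top)^{-1}$, and we seek $k$ experiments that make this matrix small. A-optimal design measures its size by the trace, and D-optimal design by the determinant.

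Mariet and Sra [6] placed both criteria in one family, *ESP-design*, whose objective is the $\ell$-th elementary symmetric polynomial (ESP) of the eigenvalues of the covariance. Their main guarantee [6, Theorem 4.3] says that greedily shrinking a design from $n_0$ to $k$ experiments multiplies this objective by at most

$$\prod_{j=1}^{\ell}\frac{n_0-m+j}{k-m+j}.$$

They derive it from an expectation bound for volume sampling, which extends one of Avron and Boutsidis [1].

For $\ell=1$, the greedy bound goes back to de Hoog and Mattheij [2] and, with rank-deficient subsets allowed, to [1]. Dereziński and Warmuth [3] analyze volume sampling one deletion at a time, using rank-one updates to treat the determinant and the inverse. Kozyrev and Osinsky [4] interpret greedy removal as a derandomization of that process. Ratios of general ESPs are treated by Nikolov, Singh and Tantipongpipat [7] through proportional volume sampling.

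Two works are closest to ours in technique. Ravichandran [8] bounds extreme eigenvalues of submatrices using an identity he attributes to Thompson [9]: the derivative of a characteristic polynomial is the sum of the characteristic polynomials obtained by deleting one index. Lau, Wang and Zhou [5] write design objectives as ratios of coefficients of characteristic polynomials and apply an averaging argument to these ratios. They analyze a different algorithm, which allows repeated experiments. Both ideas appear below. Our observation is that, applied to the Gram matrix of the selected rows, they give the whole theorem of [6].

**Contributions**

- We prove the greedy bound at full strength (Theorem 4.2) from two facts: $Y^\top Y$ and $YY^\top$ have the same nonzero eigenvalues, and determinants obey the product rule. Appendix A contains the entire proof.
- We obtain the volume sampling inequality of [6] by differentiating repeatedly, and show that its sufficient condition for equality is also necessary.
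- We recover the guarantee for initialization from the convex relaxation, without computing gradients or optimality conditions.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and abbreviate $S\setminus\{i\}$ to $S-i$. If a symmetric matrix $A$ has eigenvalues $\mu_1,\dots,\mu_m$, its ESPs $E_0(A),\dots,E_m(A)$ are defined by

$$\prod_{j=1}^m(1+t\mu_j)=\sum_{r=0}^m E_r(A)\,t^r. \tag{2.1}$$

Thus $E_1$ is the trace and $E_m$ is the determinant. The main proof needs only the following standard facts.

**Proposition 2.1.**

*(i) If $Y\in\mathbb R^{s\times m}$ and $s\ge m$, then $\det(tI+YY^\top)=t^{s-m}\det(tI+Y^\top Y)$.*

*(ii) If $G$ is a square matrix and $G_{(i)}$ is $G$ without row and column $i$, then*

$$\frac{d}{dt}\det(tI+G)=\sum_i\det(tI+G_{(i)}).$$

## 3 ESP-design

### 3.1 Problem formulation

Fix $X\in\mathbb R^{n\times m}$ of rank $m$, with rows $x_i^\top$, together with a budget $m\le k\le n$ and an order $1\le\ell\le m$. For $S\subseteq[n]$, let $X_S$ consist of the rows indexed by $S$, and put $M_S=X_S^\top X_S$. We call $S$ *feasible* if $M_S\succ0$, and then write

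$$F_\ell(S)=E_\ell(M_S^{-1}),\qquad f_\ell(S)=\tfrac1\ell\log F_\ell(S).$$

ESP-design asks for a feasible set of size at most $k$ that minimizes $f_\ell$, or equivalently $F_\ell$. We denote such a set by $S^*$.

### 3.2 Continuous relaxation

Giving the experiments fractional weights leads to the matrix $M(z)=\sum_i z_ix_ix_i^\top$ and the problem

$$\min\Big\{\tfrac1\ell\log E_\ell\big(M(z)^{-1}\big)\;:\;z\in[0,1]^n,\ \mathbf 1^\top z\le k,\ M(z)\succ0\Big\}. \tag{3.1}$$

The indicator vector of $S^*$ satisfies these constraints, so the value of (3.1) is at most $f_\ell(S^*)$. We use the relaxation only in Section 5.

## 4 Algorithm and analysis

### 4.1 Greedy removal

The algorithm of [6] is as follows, with ties broken arbitrarily.

> **Algorithm 1: Greedy removal**
>
> Start from a feasible set $S=S_0$. While $|S|>k$, replace $S$ by a feasible set of the form $S-i$, $i\in S$, with the least value of $F_\ell$. Return the final set $S^+$.

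To analyze it, define numbers $c_r(S)$ by

$$\det(tI+M_S)=\sum_{r=0}^m c_r(S)\,t^r .$$

Unlike $F_\ell(S)$, they exist even when $S$ is infeasible.

**Lemma 4.1.** *Let $S\subseteq[n]$ have size $s$.*

*(i) All $c_r(S)$ are nonnegative. Moreover, $c_0(S)>0$ exactly when $S$ is feasible, and in that case $F_\ell(S)=c_\ell(S)/c_0(S)$.*

*(ii) If $s>m$, then for $0\le r\le m$,*

$$\sum_{i\in S}c_r(S-i)=(s-m+r)\,c_r(S). \tag{4.1}$$

The factor $s-m+r$ is an exponent: $c_r(S)$ multiplies $t^{s-m+r}$ in $\det(tI+X_SX_S^\top)$, and summing over deletions differentiates this polynomial. The numerator of $F_\ell$ therefore picks up a factor $s-m+\ell$ and the denominator a factor $s-m$. The best deletion does at least as well as the ratio of the two sums, which leads to the main theorem.

**Theorem 4.2** ([6, Theorem 4.3]). *Let $S_0$ be any feasible set of size $n_0\ge k$. Algorithm 1 can always make its next step, and it returns a feasible set $S^+$ of size $k$ with*

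$$E_\ell\Big(\big(X_{S^+}^\top X_{S^+}\big)^{-1}\Big)\le\prod_{j=1}^{\ell}\frac{n_0-m+j}{k-m+j}\cdot E_\ell\Big(\big(X_{S_0}^\top X_{S_0}\big)^{-1}\Big). \tag{4.2}$$

Proposition 2.1, Lemma 4.1 and Theorem 4.2 are proved in Appendix A.

### 4.2 Comparison with earlier proofs

The proof in [6] first bounds an expectation over subsets of arbitrary size. It expands an ESP into principal minors, applies the Cauchy–Binet formula four times, and counts supersets separately in the numerator and the denominator. It then specializes to a single deletion.

The shortest variant we know for general $\ell$ follows the calculation in [7, Section 2]. It starts from the generalized Cauchy–Binet formula

$$E_r(M_S)=\sum_{T\subseteq S,\ |T|=r}\det(X_TX_T^\top).$$

This saves one layer of summation, but it still expands into minors, counts how often each occurs, and reassembles them.

Identity (4.1) is the one-deletion case of the sums evaluated in those arguments. Here the product rule supplies it for all $r$ at once, so the expansion, the count and the reassembly all disappear. We also need none of the interlacing or root estimates used in [8].

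## 5 Further implications

The volume sampling inequality is no longer needed for Theorem 4.2, but it follows from differentiating $n-k$ times (Appendix B).

**Corollary 5.1** (cf. [6, Lemma 4.2]). *Draw a set $S\subseteq[n]$ of size $k$ with probability proportional to $\det M_S$. Then*

$$\mathbb E\,F_\ell(S)\le\prod_{j=1}^{\ell}\frac{n-m+j}{k-m+j}\cdot F_\ell([n]),$$

*with equality if and only if every set of size $k$ is feasible.*

Following Wang, Yu and Singh [10], Mariet and Sra remove the dependence on $n$ by starting from the support of a solution to (3.1). Put $d=m(m+1)/2$ and $v_i=(x_ix_i^\top,1)$. The $v_i$ lie in the $(d+1)$-dimensional space of pairs formed by a symmetric matrix and a scalar.

**Corollary 5.2** (cf. [6, Theorem 4.4]). *Let $z^*$ solve (3.1), and assume one of the following:*

*(a) any $d+1$ of the vectors $v_1,\dots,v_n$ are linearly independent;*

*(b) $z^*$ is a vertex of the polytope $P=\{z\in[0,1]^n:\sum_iz_iv_i=\sum_iz_i^*v_i\}$.*

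*Then Algorithm 1, started from the support of $z^*$, returns a set with*

$$f_\ell(S^+)\le\log\frac{k+m(m-1)/2+1}{k-m+1}+f_\ell(S^*).$$

The proof is in Appendix C. The bound in [6] is slightly weaker, with $\ell$ in place of the final $1$ in the numerator. Every point of $P$ solves (3.1), so (b) can be arranged for any $X$, and it is automatic when the solution is unique.

**Remark 5.3.** The independence hypothesis is printed in [6] with $d$ vectors, whereas the proof there uses $d+1$, as in (a). With only $d$, a non-unique solution need not be sparse: take $m=1$, all $x_i=1$ and $z^*=(k/n)\mathbf 1$.

## 6 Conclusion and future work

The greedy bound for ESP-design records how differentiation changes the ratio of two coefficients of a polynomial. This accounts for the constant and covers every order $\ell$ from A- to D-optimality. It would be interesting to find a weighted form of the argument that uses the values $z_i^*$, and not only their support, to reduce the term of order $m^2$ in Corollary 5.2.

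## References

[1] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 34(4):1464–1499, 2013.

[2] F. R. de Hoog and R. M. M. Mattheij. Subset selection for matrices. *Linear Algebra Appl.*, 422:349–359, 2007.

[3] M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.*, 19, 2018. arXiv:1806.01969.

[4] I. Kozyrev and A. Osinsky. Subset selection for matrices by volume sampling. arXiv:2610.08576, 2026.

[5] L. C. Lau, R. Wang and H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.

[6] Z. Mariet and S. Sra. Elementary symmetric polynomials for optimal experimental design. arXiv:1705.09677, 2017.

[7] A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Math. Oper. Res.*, 47(2):847–877, 2022. arXiv:1802.08318.

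[8] M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187, 2016.

[9] R. C. Thompson. Principal submatrices of normal and Hermitian matrices. *Illinois J. Math.*, 10:296–308, 1966.

[10] Y. Wang, A. W. Yu and A. Singh. On computationally tractable selection of experiments in measurement-constrained regression models. *J. Mach. Learn. Res.*, 18, 2017.

## A Proof of the greedy bound

**Proof of Proposition 2.1.** (i) By the singular value decomposition, the eigenvalues of $YY^\top$ are those of $Y^\top Y$ together with $s-m$ zeros.

(ii) By the product rule, we may differentiate the determinant one row at a time. The derivative of row $i$ is the $i$-th unit vector, and expanding along that row leaves $\det(tI+G_{(i)})$. ∎

**Proof of Lemma 4.1.** (i) Let $\lambda_j\ge0$ be the eigenvalues of $M_S$. The polynomial $\prod_j(t+\lambda_j)$ has nonnegative coefficients and constant term $\det M_S$. If $S$ is feasible, it equals $c_0(S)\prod_j(1+t/\lambda_j)$, so (2.1) gives $c_\ell(S)=c_0(S)F_\ell(S)$.

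(ii) By Proposition 2.1(i), every set $S$ with $|S|\ge m$ satisfies

$$p_S(t):=\det(tI+X_SX_S^\top)=\sum_{r=0}^m c_r(S)\,t^{|S|-m+r}. \tag{A.1}$$

Removing $i$ from $S$ deletes the corresponding row and column of $X_SX_S^\top$. Hence Proposition 2.1(ii) reads

$$p_S'=\sum_{i\in S}p_{S-i}. \tag{A.2}$$

Comparing coefficients of $t^{s-1-m+r}$ gives (4.1). ∎

**Proof of Theorem 4.2.** Let $S$ be feasible, of size $s>k$. By (4.1) with $r=0$, some $c_0(S-i)$ is positive, so a feasible deletion exists. Let $S'$ be the set the algorithm chooses. For every $i\in S$,

$$F_\ell(S')\,c_0(S-i)\le c_\ell(S-i).$$

If $S-i$ is feasible, this is the greedy rule. Otherwise the left side is zero and the right side is nonnegative. Summing over $i$ and using (4.1),

$$F_\ell(S')\,(s-m)\,c_0(S)\le(s-m+\ell)\,c_\ell(S).$$

Therefore

$$\frac{F_\ell(S')}{F_\ell(S)}\le\frac{s-m+\ell}{s-m}=\prod_{j=1}^{\ell}\frac{s-m+j}{s-1-m+j}.$$

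The product of these inequalities over $s=k+1,\dots,n_0$ telescopes to (4.2). ∎

## B Volume sampling details

**Proof of Corollary 5.1.** Apply (A.2) repeatedly. Each set of size $k$ is reached from $[n]$ by $(n-k)!$ orders of deletion, so

$$p_{[n]}^{(n-k)}=(n-k)!\sum_{|S|=k}p_S .$$

By (A.1), the coefficients of $t^{k-m+r}$ give

$$\frac{(n-m+r)!}{(k-m+r)!}\,c_r([n])=(n-k)!\sum_{|S|=k}c_r(S).$$

Use this with $r=\ell$ and $r=0$. With all sums over sets of size $k$,

$$\mathbb E\,F_\ell(S)=\frac{\sum_{S\text{ feasible}}c_\ell(S)}{\sum_Sc_0(S)}\le\frac{\sum_Sc_\ell(S)}{\sum_Sc_0(S)}=\prod_{j=1}^{\ell}\frac{n-m+j}{k-m+j}\cdot F_\ell([n]).$$

Equality holds if all these sets are feasible. Otherwise, pass from a feasible set to an infeasible one by exchanging one element at a time. Each exchange lowers the rank by at most one, so the first infeasible set $T$ has $\operatorname{rank}M_T=m-1$. Then $\det(tI+M_T)$ is $t$ times a product of $m-1$ factors $t+\lambda_j$ with $\lambda_j>0$. Hence $c_\ell(T)>0$, and the inequality is strict. ∎

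## C Starting from the continuous relaxation

**Proof of Corollary 5.2.** Let $S_0$ be the support of $z^*$, let $n_0=|S_0|$, and let $J=\{i:0<z_i^*<1\}$. We first show that $|J|\le d+1$. Suppose that $|J|>d+1$.

- Under (a), the vectors $v_i$, $i\in J$, span the whole space. Some $u$ supported on $J$ therefore satisfies $\sum_iu_iv_i=(M(z^*),0)$. For small $\varepsilon>0$, the point $z^*+\varepsilon u$ satisfies the constraints of (3.1) and has matrix $(1+\varepsilon)M(z^*)$. Its objective is smaller by $\log(1+\varepsilon)$, contradicting optimality.
- Under (b), the vectors $v_i$, $i\in J$, are linearly dependent, so some $u\ne0$ supported on $J$ satisfies $\sum_iu_iv_i=0$. Then $z^*\pm\varepsilon u\in P$ for small $\varepsilon>0$, contradicting that $z^*$ is a vertex.

If $J$ is empty, then $n_0\le k$. Otherwise at most $k-1$ coordinates of $z^*$ equal $1$. In both cases $n_0\le k+d$.

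Next, $M_{S_0}\succeq M(z^*)\succ0$. Thus $S_0$ is feasible, and by the min–max principle each ordered eigenvalue of $M_{S_0}$ is at least the corresponding eigenvalue of $M(z^*)$. It follows that

$$f_\ell(S_0)\le\tfrac1\ell\log E_\ell\big(M(z^*)^{-1}\big)\le f_\ell(S^*).$$

If $n_0\le k$, the algorithm returns $S_0$, and the claim holds because its logarithmic term is nonnegative. If $n_0>k$, the largest of the $\ell$ factors in (4.2) is the one with $j=1$. Theorem 4.2 then gives

$$f_\ell(S^+)\le\log\frac{n_0-m+1}{k-m+1}+f_\ell(S_0)\le\log\frac{k+d-m+1}{k-m+1}+f_\ell(S^*).$$

Since $d-m=m(m-1)/2$, this is the stated bound. ∎
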